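# On the Limits of SNR Estimation from Hotelling-Type Tensor Deflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a large rank-$r$, order-$d$ asymmetric spiked tensor with linearly independent and positively correlated spikes. Seddik, Guillaud and Decurninge proposed to estimate its signal-to-noise ratios (SNRs) from $r$ steps of Hotelling deflation, and left open whether this inverse problem has a unique solution. We show that for all $r,d\ge3$, when each step is a best rank-one approximation, no estimator based on these $r$ steps is consistent on the whole model. We construct $3^{\lfloor r^2/8\rfloor}$ open sets of high-SNR signals, with different SNRs, whose deflation outputs are arbitrarily close in total variation under suitable priors, even if the noise is revealed. For fixed $d$, the order $r^2$ of the exponent is optimal for isolated solutions. These signals are almost collinear in all but two modes, and their next singular value is at the noise level. For $d=3$, a second construction gives $2^{\lfloor r^2/8\rfloor}$ such sets of well-conditioned signals. In both cases the SNRs can be estimated consistently from the full tensor.

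## 1. INTRODUCTION

The spiked tensor model of Montanari and Richard [3] describes a rank-one signal in Gaussian noise. Random matrix methods [4, 5] relate its limiting singular value to the SNR, and inverting this relation yields an estimator.

With several spikes, a simple procedure is Hotelling deflation [6], which repeatedly subtracts a rank-one approximation. For correlated spikes it fails to return the true components even without noise [7]. Seddik, Guillaud and Decurninge [1] proposed to correct this afterwards. They derived equations linking the limits of the first $r$ steps to the model parameters, and solved them numerically for the SNRs in rank two. Uniqueness of the solution was left open in [1], and again in the extended version [2].

Related analyses exist for symmetric tensors [8], orthogonalized deflation [9] and critical points of the rank-$r$ likelihood [10]. On the algebraic side, Turatti [11] studied when a tensor is determined by all its singular tuples. We know of no earlier lower bound for estimation from the output of deflation.

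**Contribution:** We prove that the approach of [1] cannot cover the whole model in any rank $r\ge3$. Exponentially many signals can have exactly the same first $r$ singular values and vectors. The obstruction therefore does not depend on which limiting equations are used, or on how they are solved.

The ambiguity occurs on open sets of high-SNR signals, on which we also prove the convergence assumed in [1]. It can leave the smallest SNR undetermined within any prescribed factor (Theorem 2.2). For $d=3$, it also occurs for well-conditioned spikes of comparable strength (Theorem 2.3). The rank-two system solved in [1], on the other hand, has at most one nondegenerate solution (Proposition 2.6).

**Notations:** Tensors are calligraphic letters, and $\mathcal T(u_1,\dots,u_d)$ is a contraction, in which a dot marks a free mode. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the spectral norm, $\mathbf 1$ for an all-ones vector, and $[r]=\{1,\dots,r\}$. A solution of a square system is *simple* if the Jacobian there is invertible. Constants never depend on the dimensions.

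## 2. MODEL AND MAIN RESULTS

Fix $r$ and $d\ge3$. The observation is
$$
\mathcal T_1=\mathcal S+\mathcal Z,\qquad \mathcal S=\sum_{i=1}^r\beta_i\mathcal A_i,\qquad \mathcal A_i=x_{i,1}\otimes\dots\otimes x_{i,d},\qquad \mathcal Z=\mathcal W/\sqrt n. \tag{1}
$$
Here the $x_{i,k}\in\mathbb R^{n_k}$ are unit vectors, $n=\sum_kn_k$, and $\mathcal W$ has i.i.d. standard Gaussian entries. Limits are taken as $n\to\infty$, with each $n_k/n$ tending to a positive constant. We use Gaussian concentration and the bound $\mathbb E\|\mathcal Z\|\le C_d$, valid in all dimensions [15].

By rotation invariance, we take the spikes in $\mathbb R^r$, identified with the first $r$ coordinates of each mode. A signal is *admissible* if all $\beta_i>0$ and, in each mode, the $x_{i,k}$ are linearly independent with positive inner products.

The decomposition of such a signal is unique. It is obtained by simultaneous diagonalization [13], and is locally a smooth function of the signal. Admissible signals thus form a manifold $\mathfrak M\subset(\mathbb R^r)^{\otimes d}$ of dimension $r(d(r-1)+1)$, on which the sorted SNR vector $\boldsymbol\beta(\mathcal S)$ is continuous.

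**Tensor deflation model:** Let
$$
\mathcal T_{j+1}=\mathcal T_j-\hat\lambda_j\,\hat u_{j,1}\otimes\dots\otimes\hat u_{j,d}, \tag{2}
$$
where the subtracted term is a best rank-one approximation of $\mathcal T_j$ and $\hat\lambda_j=\|\mathcal T_j\|$. The *output* $\mathcal O(\mathcal T_1)$ is the list of the first $r$ subtracted terms. For $j\in[r]$ and $k\in[d]$, it satisfies the stationarity equations
$$
\mathcal T_1(\hat u_{j,1},\dots,\hat u_{j,k-1},\cdot,\hat u_{j,k+1},\dots,\hat u_{j,d})=\sum_{i\le j}\hat\lambda_i\Big(\prod_{l\ne k}\langle\hat u_{i,l},\hat u_{j,l}\rangle\Big)\hat u_{i,k}. \tag{3}
$$
We call the left-hand sides the *fibers* of $\mathcal T_1$ at the output.

**Sketch of the approach:** The tensor enters (3) only through its fibers. Given the output and the noise, (3) is therefore a polynomial system for $\mathcal S$. We construct instances in which this system splits into $\lfloor r^2/8\rfloor$ scalar equations, each with several simple roots. We then show that these roots persist under noise, in the following sense.

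**Definition 2.1.** An *$(N,\varepsilon)$-ambiguity* is a family of open sets $U_1,\dots,U_N\subset\mathfrak M$ and probability densities $\pi_s$ on $U_s$, all independent of $n$, with the following properties.

1. Signals in different sets satisfy $|\boldsymbol\beta(\mathcal S)-\boldsymbol\beta(\mathcal S')|>2/\varepsilon$.
2. For each $\mathcal S\in\bigcup_sU_s$ and $i,j\in[r]$, with suitable signs, $\hat\lambda_j$, $\langle\hat u_{i,k},\hat u_{j,k}\rangle$ and $\langle x_{i,k},\hat u_{j,k}\rangle$ converge almost surely to constants $\lambda_j>1/\varepsilon$, $\eta_{ijk}$ and $\rho_{ijk}\ne0$. For each $\mathcal S\in U_1$, every $U_s$ contains a signal with the same $\lambda_j$ and $\eta_{ijk}$.
3. With probability tending to one, each $\mathcal S\in U_1$ has a *twin* $\mathcal S'$ in every $U_s$. This means that $\mathcal O(\mathcal S'+\mathcal Z)=\mathcal O(\mathcal S+\mathcal Z)$ and that $\mathcal S'$ is an isolated solution of (3) in $\mathfrak M$.
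4. For large $n$, the law of $(\mathcal O(\mathcal S+\mathcal Z),\mathcal W)$ under $\mathcal S\sim\pi_s$ is within $\varepsilon$ in total variation of its law under $\mathcal S\sim\pi_1$.

For small $\varepsilon$, property 2 implies Assumption 2.2 of [1].

**Theorem 2.2.** *For all $r,d\ge3$ and $\varepsilon>0$, there is a $(3^{\lfloor r^2/8\rfloor},\varepsilon)$-ambiguity each of whose signals satisfies*
$$
\limsup\big(\hat\lambda_{r+1}-\|\mathcal Z\|\big)<\varepsilon\quad\text{almost surely.} \tag{4}
$$
*It can be chosen to have either one of the following properties.*

*(a) All its signals satisfy $\langle\mathcal A_i,\mathcal A_j\rangle<\varepsilon$ for $i\ne j$, and $\max_i\beta_i<(1+\varepsilon)\min_i\beta_i$.*

*(b) The smallest SNR of any signal in $U_1$ exceeds that of any signal in $U_2$ by a factor larger than $1/\varepsilon$.*

For small $\varepsilon$ and large $n$, (4) shows that a deflation stopped at the first singular value below $\|\mathcal Z\|+\varepsilon$ returns exactly $\mathcal O$.

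The spikes in Theorem 2.2 are almost collinear in modes $3,\dots,d$. For $d=3$, ambiguity also occurs without such collinearity.

**Theorem 2.3.** *For $d=3$, $r\ge3$ and $\varepsilon>0$, there is a $(2^{\lfloor r^2/8\rfloor},\varepsilon)$-ambiguity whose signals satisfy $\max_i\beta_i<2\min_i\beta_i$ and $\langle x_{i,k},x_{j,k}\rangle<2/3$ for $i\ne j$, and whose factor matrices $[x_{1,k},\dots,x_{r,k}]$ have condition number less than $3$.*

**Corollary 2.4.** *In an $(N,\varepsilon)$-ambiguity, for large $n$, every estimator $\hat{\boldsymbol\beta}$ computed from $\mathcal O(\mathcal T_1)$ and $\mathcal W$ satisfies*
$$
\frac1N\sum_{s=1}^N\mathbb P_{\mathcal S\sim\pi_s}\big(|\hat{\boldsymbol\beta}-\boldsymbol\beta(\mathcal S)|\le1/\varepsilon\big)\le\frac1N+\varepsilon .
$$
*Hence, for $r,d\ge3$, every such estimator is inconsistent on a subset of $\mathfrak M$ of positive measure.*

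*Proof.* We use Le Cam's testing argument. The events that $\hat{\boldsymbol\beta}$ is within $1/\varepsilon$ of some point of $\boldsymbol\beta(U_s)$ are disjoint by property 1. Their probabilities under $\pi_1$ sum to at most one, and property 4 gives the bound. Consistency almost everywhere would contradict this bound for $\varepsilon<1/2$, by dominated convergence. ∎

The next bound shows that the largest possible number of isolated solutions is $e^{\Theta(r^2)}$ for fixed $d$.

**Proposition 2.5.** *For any output and noise, (3) has at most $(2d)^{dr^2}$ isolated solutions in $\mathfrak M$.*

*Proof.* In terms of unnormalized factors, (3) has degree $d$ in $dr^2$ real unknowns. The factors of an isolated solution form an open and closed subset of the solution set. By Milnor's theorem [14], this set has at most $d(2d-1)^{dr^2-1}$ connected components. ∎

**Particular case of rank two and order three:** The system of [1, Corollary 2.5] has data $(\lambda_1,\lambda_2,\eta)$ and unknowns $(\beta_1,\beta_2,\alpha,\rho_{ij})$. For $|\alpha|<1$, choose unit vectors $x_1,x_2\in\mathbb R^2$ with inner product $\alpha$. Define $p_j$ by $\langle x_i,p_j\rangle=\rho_{ij}$, and put $\mathcal S=\sum_i\beta_ix_i^{\otimes3}$. The system then reads
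$$
\begin{gathered}
\mathcal S(\cdot,p_1,p_1)=h(\lambda_1)p_1,\qquad \mathcal S(\cdot,p_2,p_2)=h(\lambda_2)p_2+\lambda_1\eta^2p_1,\\
\mathcal S(p_1,p_1,p_1)=f(\lambda_1),\quad \mathcal S(p_1,p_2,p_2)=h(\lambda_2)\eta+q(\lambda_1)\eta^2,\quad \mathcal S(p_2,p_2,p_2)=f(\lambda_2)+\lambda_1\eta^3,
\end{gathered}
$$
for explicit functions $f,q,h$, with $h$ nowhere zero. We treat it only as an algebraic system, and do not rely on its derivation.

**Proposition 2.6.** *Up to exchanging the spikes, this system has at most one solution with $\beta_i>0$, $|\alpha|<1$ and $\det(\rho_{ij})\ne0$.*

*Proof.* Substituting the first line into the second determines $|p_1|^2$, $\langle p_1,p_2\rangle$ and $|p_2|^2$ in turn. The first line then gives all four entries of the symmetric tensor $\mathcal S$ on the basis $p_1,p_2$. Thus $\mathcal S$ is known up to an isometry, and its decomposition is unique. ∎

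## 3. FROM NOISELESS TO NOISY TENSORS

Call $\mathcal S\in(\mathbb R^r)^{\otimes d}$ *regular* if two conditions hold at each of its first $r$ deflation steps. The best rank-one approximation is unique and nonzero, and the corresponding maximum over unit vectors has a nondegenerate Hessian. We identify an output with a tuple $o=(\lambda_j,u_{j,k})$, fixing signs by continuity.

**Lemma 3.1.** *Let $\mathcal S$ be regular with output $o^0$. There are constants $\epsilon_0,\epsilon_1>0$ such that, for $\|\mathcal T-\mathcal S\|<\epsilon_0$, the output of $\mathcal T$ is unique and is the only normalized solution of (3) within $\epsilon_1$ of $o^0$. It is smooth in $\mathcal T$, with derivatives up to order three bounded by a constant with respect to $\|\cdot\|$. Nearby tensors of $(\mathbb R^r)^{\otimes d}$ are regular.*

*Proof.* Write (3) together with $|u_{j,1}|^2=1$ as a square system $F(o,\mathcal T)=0$. The other normalizations follow because $\lambda_j|u_{j,k}|^2$ does not depend on $k$.

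The Jacobian $L=\partial_oF(o^0,\mathcal S)$ is block triangular in $j$, and its diagonal blocks are invertible by nondegeneracy. On each coordinate outside $\mathbb R^r$, it acts by a fixed triangular matrix with diagonal entries $-\lambda_j$. So $L^{-1}$ is bounded by a constant.

The derivatives of the polynomial $F$ near $o^0$ are bounded in terms of $\|\mathcal T\|$. For small $\epsilon_1$ and smaller $\epsilon_0$, the map
$$
o\mapsto o-L^{-1}F(o,\mathcal T) \tag{5}
$$
is therefore a $\frac12$-contraction of the ball of radius $\epsilon_1$ about $o^0$. Implicit differentiation bounds the derivatives of its fixed point.

A near-maximizer for the $j$-th residual of $\mathcal S$ lies almost in $\mathbb R^r$ in each mode. By compactness and uniqueness, it is close to the $j$-th term of $o^0$, uniformly in the dimensions. By induction on $j$, every output of $\mathcal T$ lies in the ball once $\epsilon_0$ is small enough, and so equals the fixed point. Nondegeneracy persists by continuity. ∎

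The next proof applies moment expansions to a polynomial iteration, an idea familiar from message passing [16].

**Lemma 3.2.** *Let $\mathcal S'\in(\mathbb R^r)^{\otimes d}$ satisfy $\|\mathcal S'-\mathcal S\|<\epsilon_0/2$, and let $0\le\sigma(C_d+1)<\epsilon_0/2$. In the output of $\mathcal S'+\sigma\mathcal Z$, the singular values, the inner products between singular vectors, and their first $r$ coordinates converge almost surely to constants.*

*Proof.* Let $Q$ be one of these quantities, and let $Q_m$ be its value after $m$ iterations of (5) from $o^0$. The event $\|\mathcal Z\|\le C_d+1$ fails with exponentially small probability. On this event, $|Q-Q_m|\le C2^{-m}$, and $Q_m$ is $O(n^{-1/2})$-Lipschitz in $\mathcal W$. Everywhere, $|Q_m|$ is bounded by a fixed polynomial in $\|\mathcal Z\|$. Hence $Q_m-\mathbb EQ_m\to0$ almost surely, and $\mathbb EQ_m$ is bounded over all dimensions.

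Moreover, $Q_m$ is a fixed linear combination of complete contractions of copies of $\mathcal Z$ and basis vectors of $\mathbb R^r$. Wick's formula gives $\mathbb EQ_m=P(n_1,\dots,n_d)/n^l$ for a polynomial $P$ and an integer $l$. Boundedness forces $\deg P\le l$, so $\mathbb EQ_m$ converges. Now let $m\to\infty$. ∎

Both theorems will follow from one criterion. Let $\mathcal S_\tau(\theta)\in(\mathbb R^r)^{\otimes d}$ be a sum of $r$ nonzero rank-one terms, each smooth in $\tau\in\mathbb R$ and in a point $\theta$ of a manifold $\Theta$. Put
$$
\mathcal T^\sigma(\theta)=\mathcal S_\tau(\theta)+\sigma\mathcal Z,\qquad \tau=\sigma^2.
$$
Consider the following hypotheses, on fixed neighborhoods of points $\theta_1,\dots,\theta_N$ and for small $\sigma>0$.

**(H1)** $\mathcal S_\tau$ maps each neighborhood diffeomorphically onto an open subset of $\mathfrak M$. The sorted norms of the terms of $\mathcal S_0(\theta_s)$ differ for different $s$.

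**(H2)** The $\mathcal S_0(\theta_s)$ are regular and have the same output. None of their factors is orthogonal to an output vector of the same mode.

**(H3)** There are a finite-dimensional vector $\hat\zeta(\theta)$ and a smooth map $(\theta,\zeta,\tau)\mapsto\Psi_\tau(\theta,\zeta)\in\mathbb R^{\dim\Theta}$ such that:

- $\hat\zeta(\theta)$ is a continuous function of the projections on $\mathbb R^r$ of the output vectors of $\mathcal T^\sigma(\theta)$;
- $\mathcal S_\tau(\theta')$ and $\mathcal S_\tau(\theta)$ have the same fibers at this output if and only if $\Psi_\tau(\theta',\hat\zeta(\theta))=\Psi_\tau(\theta,\hat\zeta(\theta))$;
- $\|\hat\zeta-\zeta\|_{C^1}\le C\sigma+o_{\mathbb P}(1)$ as $n\to\infty$, for a fixed smooth map $\zeta(\theta)$.

**(H4)** Neither $\zeta^*=\zeta(\theta_s)$ nor $\Psi_0(\theta_s,\zeta^*)$ depends on $s$, and each $\partial_\theta\Psi_0(\theta_s,\zeta^*)$ is invertible. Also, $\Psi_0(\theta',\zeta(\theta))=\Psi_0(\theta,\zeta(\theta))$ implies $\zeta(\theta')=\zeta(\theta)$.

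**Proposition 3.3.** *Under (H1)–(H4), there are arbitrarily small neighborhoods $V_s$ of the $\theta_s$ such that, for every $\varepsilon>0$ and all small $\sigma$, the sets $U_s=\sigma^{-1}\mathcal S_\tau(V_s)$ carry an $(N,\varepsilon)$-ambiguity.*

*Proof.* Deflation commutes with scaling, so we work with $\mathcal T^\sigma$. For $(\theta,\zeta,\tau)$ near $(\theta_1,\zeta^*,0)$, the implicit function theorem gives a unique smooth solution $\theta'=\Gamma_s(\theta,\zeta,\tau)$ near $\theta_s$ of $\Psi_\tau(\theta',\zeta)=\Psi_\tau(\theta,\zeta)$. Set
$$
\phi_s(\theta)=\Gamma_s(\theta,\zeta(\theta),0),\qquad \hat\phi_s(\theta)=\Gamma_s(\theta,\hat\zeta(\theta),\tau).
$$
By (H4), $\zeta\circ\phi_s=\zeta$. Exchanging the roles of $1$ and $s$ therefore gives a smooth inverse of $\phi_s$, which is thus a local diffeomorphism.

Let $V_1$ be a small coordinate ball. For $s\ge2$, let $V_s$ be a small neighborhood of the closure of $\phi_s(V_1)$. By (H3),
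$$
\|\hat\phi_s-\phi_s\|_{C^1(V_1)}\le C\sigma+o_{\mathbb P}(1). \tag{6}
$$
The output of $\mathcal T^\sigma(\theta)$ solves (3) for $\mathcal T^\sigma(\hat\phi_s(\theta))$, since the fibers agree. It is also close to the common output in (H2). Lemma 3.1, applied at $\mathcal S_0(\theta_s)$, shows that with probability tending to one
$$
\mathcal O\big(\mathcal T^\sigma(\hat\phi_s(\theta))\big)=\mathcal O\big(\mathcal T^\sigma(\theta)\big)\quad\text{for all }\theta\in V_1. \tag{7}
$$
Together with the local uniqueness of $\Gamma_s$, this proves property 3.

Property 1 follows from (H1), because the SNR gaps grow like $1/\sigma$. The limits in property 2 exist by Lemma 3.2, and they satisfy the stated bounds by (H2) and Lemma 3.1. In particular $\hat\zeta(\theta)$ converges, so $\hat\phi_s(\theta)$ tends to a deterministic $\theta'\in V_s$. By (7) and the Lipschitz continuity of the output, $\theta'$ and $\theta$ have the same $\lambda_j$ and $\eta_{ijk}$.

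Finally, let $\pi_1$ be a continuous density with compact support in $V_1$, and let $\pi_s$ be its image under $\phi_s$. By (6) and the change of variables formula, for small $\sigma$ and with probability tending to one, $\hat\phi_s$ is injective and the image of $\pi_1$ under it is within $\varepsilon/2$ of $\pi_s$ in total variation. Given $\mathcal W$, this image induces exactly the same law of the output as $\pi_1$, by (7). Integrating over $\mathcal W$ proves property 4. ∎

## 4. SIGNALS CLOSE TO A MATRIX

Write $\mathbb R^r=\mathbb Re\oplus\mathbb R^{r-1}$, with $e$ a unit vector orthogonal to the second summand, and let $E=(\mathbb R^{r-1})^{d-2}$. The components of $c\in E$ are denoted $c_3,\dots,c_d$. Near a tensor $M\otimes e^{\otimes(d-2)}$, the inverse problem will reduce to the following one.

Let $\mathfrak C$ be the manifold of tuples $(\Pi_i,c_i)_{i\in[r]}$, where the $\Pi_i$ are rank-one $r\times r$ matrices summing to the identity and $c_i\in E$. Form the $E$-valued matrix $X=\sum_i\Pi_ic_i$, and define $\Phi=(\omega,y)$ by
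$$
\omega_j=X_{jj},\qquad y_{ij}=\langle X_{ij},\omega_i-\omega_j\rangle\quad(i\ne j).
$$
The source and target of $\Phi$ both have dimension $r^2-r+r\dim E$.

**Blocks:** Let $\ell$ be an integer nearest to $r/4$, and let $m=r-2\ell$. Then $m,\ell\ge1$ and $m\ell=\lfloor r^2/8\rfloor$. Partition $[r]$ into $m$ *singles* $a\in[m]$ and $\ell$ *pairs* $p=(p',p'')$. The letters $a,b$ denote singles, $p,q$ pairs, and $I,J$ blocks of either kind. Put
$$
D=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad R_p=\begin{pmatrix}t^2\gamma_p/2&h_p\\1/h_p&-t^2\gamma_p/2\end{pmatrix},\qquad h_p>0. \tag{8}
$$
At $t=0$ we have $R_p^2=\mathrm{Id}$ and $R_pD=-DR_p$.

**Lemma 4.1.** *For every $\varepsilon>0$, some equation $\Phi=(\omega,y)$ has $3^{m\ell}$ simple solutions with the following properties.*

1. *At each of them, $\Pi_i=g_ig_i^\top$ for an orthonormal basis $(g_i)$ with no zero coordinate.*
2. *Their sets $\{c_1,\dots,c_r\}$ are distinct. For each $k$, the vectors $\omega_{1,k},\dots,\omega_{r,k}$ are affinely independent.*
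3. *At two of them, the values of $\min_ig_i(1)^2$ differ by a factor larger than $1/\varepsilon$.*

*Proof.* **Parametrization.** We look for $X=e^{tK}X^0e^{-tK}$. Here $K$ has zero diagonal blocks, and $X^0$ is block diagonal with blocks $\mu_a$ and $\mu_p\mathrm{Id}+\delta_pR_p$, where $\mu_I,\delta_p\in E$. Diagonalizing the $R_p$ gives a point of $\mathfrak C$ whose $c_i$ are
$$
\mu_a\quad\text{and}\quad\mu_p\pm(1+t^4\gamma_p^2/4)^{1/2}\delta_p .
$$
There are exactly $\dim\mathfrak C$ parameters $(K,\mu,\delta,\gamma,h)$. So, for $t\neq0$, a simple solution in these parameters is simple on $\mathfrak C$.

Replace $\omega$ by its block averages and the vectors $\nu_p=t^{-2}(\omega_{p'}-\omega_{p''})$. Divide $y$ by $t$ between blocks and by $t^2$ inside pairs. Since the commutator $[K,X^0]$ has zero diagonal blocks, these quantities extend smoothly to $t=0$.

At $t=0$ the block averages equal $\mu_I$. With $\Delta=\mu_J-\mu_I$ and $\delta_a=0$, the other quantities are
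$$
t^{-1}y_{IJ}=-|\Delta|^2K_{IJ}-\langle\delta_J,\Delta\rangle K_{IJ}R_J+\langle\delta_I,\Delta\rangle R_IK_{IJ}, \tag{9}
$$
$$
\nu_p=\gamma_p\delta_p-\sum_a(K_{ap}DK_{pa})(\mu_a-\mu_p)+(\text{terms bilinear in }K_{pq},K_{qp}), \tag{10}
$$
$$
t^{-2}y_{p'p''}=h_p\langle\delta_p,\nu_p\rangle,\qquad -t^{-2}y_{p''p'}=h_p^{-1}\langle\delta_p,\nu_p\rangle. \tag{11}
$$
To check (10), put $Q=K_{pa}K_{ap}$. The single $a$ contributes $-Q(\mu_a-\mu_p)+\frac12(QR_p+R_pQ)\delta_p$ to block $p$ of $\frac12[K,[K,X^0]]$. The second term has zero trace against $D$.

**Right-hand side.** Choose the $\mu_a$ with $\langle\mu_a,\mu_b\rangle=1_{a=b}-1/m$. Choose the $\mu_p$ orthogonal to these and to each other, with $|\mu_p|^2=1/m$. Let $f$ be a unit vector orthogonal to all of them. This requires $m+\ell\le r-1$ dimensions. For each $p$, the vectors $f_{pa}=\mu_a-\mu_p$ are orthonormal.

Let $x$ be a positive integer multiple of $\sqrt2$ with $x^2>1/\varepsilon$, and let $H$ be large. Prescribe $\nu_p=Hf+\sum_af_{pa}$, and an antisymmetric $y$ with
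$$
t^{-1}y_{ap}=(1,0),\qquad t^{-1}y_{ab}=2\ \ (a<b),\qquad y_{pq}=0\ \ (p\neq q),\qquad t^{-2}y_{p'p''}=H^2(x-1/x).
$$

**Solutions at $t=0$.** Equation (11) gives $h_p=1$. Put $\xi_{pa}=\langle\delta_p,f_{pa}\rangle$. Provided the linear maps in (9) are invertible, they give $K_{pq}=0$, $K_{ab}=-K_{ba}=-1$ for $a<b$, and
$$
K_{pa}=-K_{ap}^\top=(\mathrm{Id}-\xi_{pa}R_p)^{-1}(1,0)^\top,\qquad K_{ap}DK_{pa}=-\frac1{1-\xi_{pa}^2}.
$$
Then (10) becomes
$$
\gamma_p\delta_p=Hf-\sum_a\frac{\xi_{pa}^2}{1-\xi_{pa}^2}f_{pa}.
$$
With $z_p=1/\gamma_p$, the remaining equations are therefore equivalent to $\delta_p=Hz_pf+\sum_a\xi_{pa}f_{pa}$ and
$$
\xi_{pa}(\xi_{pa}^2-z_p\xi_{pa}-1)=0,\qquad z_p+H^{-2}\sum_a\xi_{pa}=x-1/x. \tag{12}
$$
For $H=\infty$, the solutions of (12) are $z_p=x-1/x$ with arbitrary $\xi_{pa}\in\{0,x,-1/x\}$. All $3^{m\ell}$ of them are simple, so they persist for large finite $H$.

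We now check that (9) is invertible at these solutions. Between a single and a pair, this follows from $\xi_{pa}^2\ne1$. Between two pairs, the eigenvalues are $(-2\pm\Sigma_p\pm\Sigma_q)/m$, where $\Sigma_p=\sum_a\xi_{pa}$. As $H\to\infty$, each $\Sigma_p$ tends to an element of $\sqrt2\,\mathbb Q$, so these eigenvalues are nonzero for large $H$.

Every elimination above is thus invertible, and the solutions are simple for the whole system. They persist for small $t>0$.

**The three properties.** Transposing $X$ replaces $(K,h_p)$ by $(-K^\top,1/h_p)$ and $y$ by $-y^\top$. It fixes the right-hand side and the solutions at $t=0$. By local uniqueness it fixes the solutions for small $t$, so $\Pi_i=g_ig_i^\top$ with $(g_i)$ orthonormal.

At $t=0$, the point $\mu_p+\delta_p$ is the only $c_i$ with a positive component along $f$ and a nonzero component along $\mu_p$; here we use $\Sigma_p\ne1$. So the set $\{c_i\}$ determines $\xi$, and these sets are distinct.

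As $t\to0$, the numbers $g_i(1)^2$ are equivalent to $1$ for the single $1$, to $t^2$ for the other singles, and to $t^2/(2(1\mp\xi_{p1})^2)$ for the pair $p$. Comparing the solution $\xi=0$ with one where $\xi_{p1}$ is close to $x$ proves property 3.

Finally, the symmetric points of $\mathfrak C$ form a manifold of the same dimension as $\{(\omega,y):y=-y^\top\}$. At each solution, $\Phi$ is a local diffeomorphism between the two. A small generic change of the right-hand side therefore makes all coordinates of the $g_i$ nonzero and the $\omega_{j,k}$ affinely independent. ∎

*Proof of Theorem 2.2.* **The signals.** Let $\Theta$ consist of the tuples $\theta=(B_i,c_i)_{i\in[r]}$, where the $B_i$ are rank-one $r\times r$ matrices with invertible sum $M$, and $c_i\in E$. Set
$$
\mathcal S_\tau(\theta)=\sum_iB_i\otimes\bigotimes_{k=3}^d(e+\tau c_{i,k}),\qquad Y=\sum_iB_ic_i .
$$
Each solution in Lemma 4.1 defines a point $\theta_s$ through $B_i=\Lambda^{1/2}g_ig_i^\top\Lambda^{1/2}$. Here $\Lambda=\operatorname{diag}(\lambda_1>\dots>\lambda_r)$ is a small generic perturbation of $\operatorname{diag}(\lambda,1,\dots,1)$, with $\lambda>1$.

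Choose signs so that $g_i(1)>0$. The Gram matrix of the factors $\Lambda^{1/2}g_i$ is arbitrarily close to
$$
1_{i=j}+(\lambda-1)g_i(1)g_j(1), \tag{13}
$$
so its entries are positive.

Let $G_{ji}=g_i(j)^2$. We have $\omega=Gc$ and $G\mathbf 1=\mathbf 1$. The affine independence of the $\omega_{j,k}$ therefore implies that $G$ is invertible and that the $c_{i,k}$ are affinely independent. Hence $\mathcal S_\tau(\theta)$ is admissible for $\theta$ near $\theta_s$ and small $\tau>0$, and $\theta$ is a local coordinate on $\mathfrak M$.

The norms of the terms of $\mathcal S_0(\theta_s)$ are $\sum_j\lambda_jG_{ji}$. The unordered columns of $G$ determine $\{c_i\}$, so they differ for different $s$. For generic $\Lambda$, so do the sorted norms. This proves (H1).

All the $\mathcal S_0(\theta_s)$ equal $\Lambda\otimes e^{\otimes(d-2)}$. Its deflation is a singular value decomposition (SVD) with distinct positive singular values, and (H2) follows.

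By (13), taking $\lambda$ close to $1$ gives (a). Taking $\lambda$ large gives (b), by property 3 of the lemma.

**Linearization.** Consider $\mathcal S_0(\theta)=M\otimes e^{\otimes(d-2)}$, where $M$ is near $\Lambda$ and has singular triples $(\lambda_j,u_j,v_j)$. Any perturbation is a sum of two kinds.

- Along a perturbation $M'\otimes e^{\otimes(d-2)}$, deflation remains the SVD of a matrix.
- Along a perturbation $\mathcal H$ with $\mathcal H(\cdot,\cdot,e,\dots,e)=0$, the triples $(\lambda_j,u_j,v_j)$ are fixed to first order. For $k\ge3$, the mode-$k$ vector moves by $\lambda_j^{-1}\mathcal H(u_j,v_j,e,\dots,\cdot,\dots,e)$.

The second statement is checked by substitution in the linearization of (3), whose solution is unique.

**Hypothesis (H3).** Let $\hat\zeta=(u_j,v_j,\omega_j)_{j\in[r]}$. Here $u_j,v_j$ are the projections of $\hat u_{j,1},\hat u_{j,2}$ on $\mathbb R^r$, and for $k\ge3$ the projection of $\hat u_{j,k}$ is proportional to $e+\tau\omega_{j,k}$. Let $\zeta(\theta)$ consist of the singular vectors of $M$ and of $\omega_j=\lambda_j^{-1}u_j^\top Yv_j$.

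For $u_j$ and $v_j$, the $C^1$ estimate follows from Lemma 3.1. For $\omega_j$, regard $\tau$ as independent of $\sigma$, and let $\Omega(\theta,\tau)$ be the vector $\tau\omega_j$ read from the output. It is defined at $\tau=0$ as well. By Lemma 3.1, in $C^1$,
$$
\tau^{-1}\Omega(\cdot,\tau)=\tau^{-1}\Omega(\cdot,0)+\partial_\tau\Omega(\cdot,0)+O(\tau).
$$
The derivative is within $O(\sigma)$ in $C^1$ of its noiseless value, which is $\lambda_j^{-1}u_j^\top Yv_j$ by the linearization.

At $\tau=0$, the law of the tensor is invariant under rotations of $\mathbb R^{n_k}$ that fix $e$, for each $k\ge3$. The part of $\hat u_{j,k}$ orthogonal to $e$ thus has a uniform direction, so $\Omega(\theta,0)\to0$ in probability. Since second derivatives are bounded, this convergence holds in $C^1$. The estimate in (H3) follows.

To define $\Psi_\tau$, put $m_{ijk}=1+\tau^2\langle c_{i,k},\omega_{j,k}\rangle$ and $M_j=\sum_iB_i\prod_{k\ge3}m_{ijk}$. Let $\Psi_\tau$ list the quantities
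$$
u_i^\top M_iv_j,\qquad \sum_i(u_j^\top B_iv_j)\Big(\prod_{l\ge3,\,l\ne k}m_{ijl}\Big)c_{i,k},\qquad \tau^{-2}u_i^\top(M_i-M_j)v_j\quad(i\ne j).
$$
These are polynomial in $\tau$, and they have $\dim\Theta$ scalar entries in total.

For $\tau\neq0$, the first and third groups are equivalent to the fibers $M_jv_j$ and $M_j^\top u_j$. The second group gives the part of each mode-$k$ fiber orthogonal to $e$. The remaining part is then determined, because the inner product of that fiber with $e+\tau\omega_{j,k}$ is $u_j^\top M_jv_j$. This proves (H3).

**Hypothesis (H4).** At $\tau=0$, the three groups are
$$
u_i^\top Mv_j,\qquad u_j^\top Yv_j,\qquad \langle u_i^\top Yv_j,\omega_i-\omega_j\rangle .
$$
If two parameters have the same first two groups at $\zeta(\theta)$, they have the same $M$, and then the same $\zeta$.

At $\theta_s$, the first group is $M$, which is a submersion on $\Theta$. Identify its level set $\{M=\Lambda\}$ with $\mathfrak C$ through $Y=\Lambda^{1/2}X\Lambda^{1/2}$. There the other two groups are $\Phi$ up to nonzero factors, with $\omega$ frozen inside the bracket. Freezing $\omega$ does not change the kernel of the differential, on which $d\omega=0$. Lemma 4.1 now gives (H4), and Proposition 3.3 applies.

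**The next singular value.** The residual after $r$ steps is a smooth function of the tensor, and it vanishes at $\mathcal S_0(\theta)$. Use orthonormal bases extending the singular vectors of $M$ and the vector $e$. By the linearization, the derivative $\mathsf P$ of the residual sets a fixed collection of entries to zero. These are the first $r$ rows and columns of the slice $(\cdot,\cdot,e,\dots,e)$, and the fibers through the points $(u_j,v_j,e,\dots,e)$.

Since $\tau=\sigma^2$, the residual of $\mathcal T^\sigma(\theta)$ is $\sigma\mathsf P\mathcal Z+O(\sigma^2)$ whenever $\|\mathcal Z\|\le C_d+1$. After rescaling,
$$
\hat\lambda_{r+1}\le\|\mathsf P\mathcal Z\|+C\sigma .
$$
Jensen's inequality gives $\mathbb E\|\mathsf P\mathcal Z\|\le\mathbb E\|\mathcal Z\|$. Both norms concentrate, which proves (4) for small $\sigma$. ∎

## 5. WELL-CONDITIONED SIGNALS

*Proof of Theorem 2.3.* We keep the blocks and the matrices (8). Choose distinct numbers $\lambda_{p'}$ near $5$, $\lambda_{p''}$ near $3$ and $\lambda_a$ near $5/2$, with the sums $\lambda_{p'}+\lambda_{p''}$ distinct. Let $\Lambda=\operatorname{diag}(\lambda_j)$, with blocks $\Lambda_I$. The steps will occur in decreasing order of $\lambda_j$, and we write $l\preceq j$ if $\lambda_l\ge\lambda_j$.

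In the third mode, choose a basis of unit vectors $w_I,f_p$. Each $f_p$ is orthogonal to all the others, and for a small $\alpha>0$,
$$
\langle w_a,w_p\rangle=\alpha,\qquad \langle w_a,w_b\rangle=\langle w_p,w_q\rangle=\alpha^2\quad(a\ne b,\ p\ne q).
$$

**The base tensor.** Let $\mathcal S^0$ be block diagonal in the first two modes, with blocks $\lambda_aw_a$ and
$$
\Lambda_p\otimes w_p+C_p\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes f_p,\qquad C_p=\tfrac12\sqrt{\lambda_{p'}\lambda_{p''}} .
$$
The latter are two-orthogonal tensors, a class studied in [12]. We claim that $\mathcal S^0$ is regular, with output $\lambda_j\,e_j\otimes e_j\otimes w_I$ for $j\in I$, where $(e_j)$ is the standard basis.

Consider a pair block whose current diagonal entries are $A>B\ge0$. Let $u,v$ be unit vectors at angles $\varphi,\psi$ from the axis of $A$. The squared norm of the contraction with $u,v$ is
$$
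\Big(\tfrac{A+B}2\cos(\varphi-\psi)+\tfrac{A-B}2\cos(\varphi+\psi)\Big)^2+C_p^2\sin^2(\varphi+\psi).
$$
By Cauchy–Schwarz, this is at most
$$
A^2-\tfrac{A(A+B)}2\sin^2(\varphi-\psi)-\Big(\tfrac{A(A-B)}2-C_p^2\Big)\sin^2(\varphi+\psi),
$$
with equality only if the two cosines agree.

Since $C_p^2\approx15/4$, the last coefficient is positive for $(A,B)\approx(5,3)$ and for $(A,B)\approx(3,0)$. In both cases the maximum is attained only on the axis of $A$, and it is nondegenerate. After these two steps, the block has norm $C_p<2$.

Across blocks, the contraction has norm at most $\sum_I|u_I||v_I|b_I$, where $b_I$ is the current norm of block $I$. The maximum therefore lies in the block of largest norm, with quadratic decay away from it. This proves the claim.

**The prescribed output.** We seek signals with output $\lambda_j\,u_j\otimes u_j\otimes w_j$. Take $w_{p'}=w_p$ and $w_{p''}=(w_p+t^2f_p)/\sqrt{1+t^4}$. Let the $u_j$ be the columns of $\eta^{1/2}$, where $\eta$ is symmetric with unit diagonal and
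$$
\eta_{ij}=t\kappa_{IJ}\sqrt{\lambda_i\lambda_j}\quad(i\in I,\ j\in J,\ I\ne J),\qquad \eta_{p'p''}=\tfrac12t^2\sqrt{\lambda_{p'}/\lambda_{p''}}.
$$
Set $\kappa_{ab}=1$ and, for now, $\kappa_{pq}=0$. The $\kappa_{pa}$ are chosen below.

In terms of $X_{ij}=\mathcal S(u_i,u_j,\cdot)/\sqrt{\lambda_i\lambda_j}$, the noiseless equations (3) read
$$
X_{jj}=\sum_{l\preceq j}\frac{\lambda_l\eta_{lj}^2}{\lambda_j}w_l,\qquad \langle X_{ij},w_j\rangle=\langle X_{ji},w_j\rangle=\sum_{l\preceq j}\frac{\lambda_l\eta_{li}\eta_{lj}}{\sqrt{\lambda_i\lambda_j}}\langle w_l,w_j\rangle\quad(i\ne j). \tag{14}
$$
We look for $X=(\mathrm{Id}+tK)X^0(\mathrm{Id}+tK')^\top$, where $K,K'$ have zero diagonal blocks and $X^0$ is block diagonal with
$$
X^0_a=\mu_a,\qquad X_p^0=\mu_p(\mathrm{Id}+t^2P_p)+\delta_pR_p,\qquad \delta_p\perp w_p,\qquad (P_p)_{22}=0.
$$
For small $t$, each pair block is a pencil with two distinct real eigenvalues, so $X$ is a sum of $r$ rank-one terms. There are $3r^2-2r=\dim\mathfrak M$ parameters.

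In (14), divide the equations between blocks by $t$. Replace the equation for $X_{p''p''}$ by that for $X_{p'p'}-X_{p''p''}$. Divide it by $t^2$, and do the same with the four off-diagonal equations of each pair. The resulting system is smooth at $t=0$, for any values of $\kappa$.

**Solutions at $t=0$.** The undivided equations give $\mu_I=w_I$. Subtracting the off-diagonal equations of a pair gives $h_p^{\pm1}\langle\delta_p,f_p\rangle=1/2$, so $h_p=1$. The two remaining off-diagonal equations only determine $(P_p)_{12}$ and $(P_p)_{21}$, which appear nowhere else.

Between blocks, $K_{IJ}X^0_J+X^0_IK_{JI}'^{\top}$ has prescribed inner products with $w_I$ and $w_J$. This linear system is close to the identity when $\alpha$ and $\delta_p-f_p/2$ are small. As these tend to zero, it gives
$$
K_{IJ}=K'_{IJ}=\kappa_{IJ}\big(\mathbf 1\mathbf 1^\top\Lambda_J+o(1)\big). \tag{15}
$$
For a pair and a single, with $\xi_{pa}=\langle\delta_p,w_a\rangle$, the system is
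$$
\alpha K_{pa}+K_{ap}'^{\top}=\kappa_{pa}\Lambda_p\mathbf 1,\qquad K_{pa}+(\alpha+\xi_{pa}R_p)K_{ap}'^{\top}=\kappa_{pa}(\lambda_a+\alpha\Lambda_p)\mathbf 1.
$$
Hence $(1-\alpha^2-\alpha\xi_{pa}R_p)K_{pa}=\kappa_{pa}(\lambda_a-\xi_{pa}R_p\Lambda_p)\mathbf 1$.

The last equation is
$$
(P_p)_{11}w_p+\gamma_p\delta_p+\sum_a(K_{pa}^\top DK_{pa})w_a=-f_p .
$$
It determines $(P_p)_{11}$, gives $\gamma_p=-2$, and yields
$$
2\delta_p=f_p+\sum_a(K_{pa}^\top DK_{pa})(w_a-\alpha w_p).
$$
The vectors $w_a-\alpha w_p$ are mutually orthogonal. The system therefore reduces to the $m\ell$ separate equations
$$
\xi_{pa}=\kappa_{pa}^2\,\xi_{pa}\,\chi_{pa}(\xi_{pa}),\qquad \chi_{pa}(\xi)=\frac{(1-\alpha^2)(\lambda_{p'}-\lambda_{p''})\big(2\lambda_a-(\lambda_{p'}+\lambda_{p''})\xi\big)}{2\big((1-\alpha^2)^2-\alpha^2\xi^2\big)}.
$$
Near $0$, the function $\chi_{pa}$ is positive with negative derivative. For a small $x>0$, choose $\kappa_{pa}=\chi_{pa}(2^{-a}x)^{-1/2}$. Then $0$ and $2^{-a}x$ are simple roots, and we obtain $2^{m\ell}$ simple solutions. They persist for small $\kappa_{pq}>0$ and $t>0$.

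**The resulting signals.** Choose $\alpha$, $x$, $\kappa_{pq}$ and $t$ sufficiently small, in this order. The signals are close to $\mathcal S^0$. By Lemma 3.1, they are regular and have the prescribed output.

Their third factors are close to $w_a$ and $w_p\pm f_p/2$. These have positive inner products with each other and with all the $w_j$.

A first factor has inner products with the $u_j$ given by $\Lambda^{1/2}(\mathrm{Id}+tK)v$, where $v$ is supported on one block and is close to $1$ or to $(1,\pm1)/\sqrt2$ there. By (15), these inner products are nonzero. Also by (15), two first factors from different blocks have inner product
$$
v^\top(\mathrm{Id}+tK)^\top\Lambda^{1/2}\eta^{-1}\Lambda^{1/2}(\mathrm{Id}+tK)v'=t\kappa_{IJ}\big((v^\top\Lambda_I\mathbf 1)(\mathbf 1^\top\Lambda_Jv')+o(1)\big)>0 .
$$
The second mode is treated in the same way.

Within a pair, the three alignments are close to $1/4$, $1/4$ and $3/5$. All other alignments are close to zero. So the signals are admissible, and their factor matrices have condition number at most $2+o(1)$.

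At $t=\kappa_{pq}=0$, the SNRs are $\lambda_a\approx5/2$ and, twice for each pair,
$$
\frac{\lambda_{p'}+\lambda_{p''}}2\Big(\frac54+\frac{\sum_a\xi_{pa}^2}{1-\alpha^2}\Big)^{1/2}\approx2\sqrt5 .
$$
The subset sums of the numbers $4^{-a}$ are distinct, and so are the sums $\lambda_{p'}+\lambda_{p''}$. For small $x$, the sorted SNR vectors are therefore distinct.

Now apply Proposition 3.3 with $\Theta=\mathfrak M$ and $\mathcal S_\tau(\theta)=\theta$. Let $\hat\zeta$ and $\zeta$ be the projections on $\mathbb R^r$ of the noisy and noiseless output vectors. They form a basis in each mode. Let $\Psi$ list the contractions $\mathcal S(\zeta_{i,1},\zeta_{j,2},\zeta_{l,3})$ in which at least two of $i,j,l$ agree.

We have just verified (H1) and (H2). Hypothesis (H3) and the last part of (H4) follow from Lemma 3.1. The rest of (H4) says that our signals are simple solutions of the same system (14). ∎

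## 6. CONSISTENT SNR ESTIMATION

The information missing from the output is present in the tensor. It can be recovered from contractions that mix vectors from different steps.

**Proposition 6.1.** *The ambiguities in Theorems 2.2 and 2.3 can be chosen so that a randomized estimator, computed from $\mathcal T_1$ without knowing the spans of the spikes, converges in probability to $\boldsymbol\beta(\mathcal S)$ for each of their signals.*

*Proof.* We use standard Gaussian sample splitting. Draw independent copies $\mathcal Z',\mathcal Z''$ of $\mathcal Z$, and let $O$ be an orthogonal $3\times3$ matrix with first column $\mathbf 1/\sqrt3$. The tensors
$$
\mathcal T^{(i)}=\mathcal T_1+\sqrt3\,(O_{i2}\mathcal Z'+O_{i3}\mathcal Z''),\qquad i\in[3],
$$
are independent copies of $\mathcal S+\sqrt3\mathcal Z$.

Deflate $\mathcal T^{(1)}$, and let $\hat U_k$ be the matrix of its $r$ singular vectors in mode $k$. Let $X_k$ be the factor matrix of $\mathcal S$. The estimate in (H3) also holds for noise $\sqrt3\mathcal Z$. It shows that, for small fixed $\sigma$ and with probability tending to one, each $\hat U_k^\top X_k$ has a bounded inverse. In Section 4, this uses the affine independence of the $\omega_{j,k}$.

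Let $\mathcal C=\mathcal S(\hat U_1,\dots,\hat U_d)$. Its mode-$k$ unfolding $C_k$ has full row rank and a bounded pseudoinverse $C_k^+$. Let $F_k$ be the $n_k\times r^{d-1}$ matrix obtained by contracting $\mathcal S$ with $\hat U_l$ for all $l\ne k$. Then
$$
Y_k:=F_kC_k^+=X_k(\hat U_k^\top X_k)^{-1},\qquad \mathcal S=(Y_1\otimes\dots\otimes Y_d)\,\mathcal C .
$$
So $\big(\bigotimes_k(Y_k^\top Y_k)^{1/2}\big)\mathcal C$ is a copy of $\mathcal S$, rotated in each mode. It is a continuous function of $\mathcal C$ and of the matrices $F_k^\top F_k$.

Estimate $\mathcal C$ from $\mathcal T^{(2)}$. Estimate $F_k^\top F_k$ by the symmetric part of $F_k^{(2)\top}F_k^{(3)}$, where $F_k^{(i)}$ is computed from $\mathcal T^{(i)}$. By independence, all errors are $O_{\mathbb P}(n^{-1/2})$.

This yields a tensor in $(\mathbb R^r)^{\otimes d}$ within $o_{\mathbb P}(1)$ of a rotated copy of $\mathcal S$. Return the SNRs of an admissible signal whose distance to it is within $1/n$ of the infimum. Consistency follows from the continuity of $\boldsymbol\beta$ and the compactness of the orthogonal group. ∎

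## 7. CONCLUSION

For every $r,d\ge3$, the first $r$ steps of Hotelling deflation fail to determine the SNRs on open sets of high-SNR signals for which the full tensor determines them. The number of isolated solutions can reach $e^{\Theta(r^2)}$, which is the largest possible order for fixed $d$. A consistency theorem for estimators of the type proposed in [1] must therefore restrict the signals or use more of the tensor.

Our lower bounds concern the first $r$ steps only. In Theorem 2.2 the next singular value is at the noise level, but we do not prove that later steps carry no information. We also leave open the case of rank two and order $d\ge4$.

## REFERENCES

[1] M. E. A. Seddik, M. Guillaud and A. Decurninge, "On the accuracy of Hotelling-type tensor deflation: A random tensor analysis," arXiv:2211.09004, 2022.

[2] M. E. A. Seddik, M. Guillaud, A. Decurninge and J. H. de M. Goulart, "On the accuracy of Hotelling-type asymmetric tensor deflation: A random tensor analysis," arXiv:2310.18717, 2023.

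[3] A. Montanari and E. Richard, "A statistical model for tensor PCA," *NIPS*, 2014.

[4] J. H. de M. Goulart, R. Couillet and P. Comon, "A random matrix perspective on random tensors," *J. Mach. Learn. Res.*, vol. 23, 2022.

[5] M. E. A. Seddik, M. Guillaud and R. Couillet, "When random tensors meet random matrices," *Ann. Appl. Probab.*, vol. 34, 2024.

[6] H. Hotelling, "Analysis of a complex of statistical variables into principal components," *J. Educ. Psychol.*, vol. 24, 1933.

[7] A. Stegeman and P. Comon, "Subtracting a best rank-1 approximation may increase tensor rank," *Linear Algebra Appl.*, vol. 433, 2010.

[8] M. E. A. Seddik, J. H. de M. Goulart and M. Guillaud, "Hotelling deflation on large symmetric spiked tensors," arXiv:2304.10248, 2023.

[9] M. E. A. Seddik, M. Mahfoud and M. Debbah, "Optimizing orthogonalized tensor deflation via random tensor theory," arXiv:2302.05798, 2023.

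[10] Y. Qi and A. Decurninge, "Statistical limits in random tensors with multiple correlated spikes," arXiv:2503.03356, 2025.

[11] E. Teixeira Turatti, "On tensors that are determined by their singular tuples," arXiv:2104.03686, 2021.

[12] A. Ribot, E. Horobet, A. Seigal and E. Teixeira Turatti, "Decomposing tensors via rank-one approximations," arXiv:2411.15935, 2024.

[13] S. E. Leurgans, R. T. Ross and R. B. Abel, "A decomposition for three-way arrays," *SIAM J. Matrix Anal. Appl.*, vol. 14, 1993.

[14] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, vol. 15, 1964.

[15] R. Tomioka and T. Suzuki, "Spectral norm of random tensors," arXiv:1407.1870, 2014.

[16] M. Bayati, M. Lelarge and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, vol. 25, 2015.
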